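# FITTED VALUE ITERATION BEYOND NONEXPANSIVE APPROXIMATION: PACKING AND COVERING BOUNDS FOR AFFINE VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many parameters fitted value iteration can save by giving up nonexpansive approximation. The state space is an origin-symmetric convex body in $\mathbb R^d$, and the algorithm must solve every program whose value function is affine. The approximation step may be any fixed map that commutes with adding constants, and its size is the pseudo-dimension of its range. We show that the least size is a packing number. For maps that reproduce affine functions and have Lipschitz constant below the inverse discount factor, it is a covering number. Both statements hold up to a shift $\gamma$ in the discount factor and factors polynomial in $d$ and $1/\gamma$. On the Euclidean ball, the covering number is exponential in $d$ at every discount factor. The least size is polynomial for discount factors below $1/\sqrt2$. Above $1/\sqrt2$ it is exponential, but exponentially smaller than the covering number.

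## 1. Introduction

A dynamic program with a continuum of states is often solved by alternating its Bellman operator $T$ with an approximation operator $L$:

```
initialize v
repeat
    replace v by LTv
until the change in v is at most δ
return a policy that is greedy for v
```

Let $\rho$ be the discount factor and $v^*$ the value function. Stachurski (2006, Theorem 5.2) proved that if $L$ is nonexpansive in the sup norm, then the value lost by the returned policy is at most

$$\frac{2}{(1-\rho)^2}\big(\rho\delta+\|v^*-Lv^*\|\big). \tag{1}$$

Only $v^*$ has to be approximated well, not the intermediate iterates, and $L$ need not be linear. One might therefore hope that a well designed $L$ needs few parameters whenever $v^*$ is simple. If nonexpansiveness stands in the way, one might hope to replace it by a weaker hypothesis.

We examine both possibilities for affine value functions on an origin-symmetric convex body $S\subset\mathbb R^d$. These functions have $d+1$ parameters. We seek the smallest $L$ that solves all programs with such a value function. Size is measured by pseudo-dimension, and $L$ must be fixed in advance and commute with adding constants.

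The main result identifies this size with a *packing number* of $S$, up to polynomial factors and a small shift in $\rho$. Below that size, every $L$ leads the algorithm to a poor policy in some program with three actions. Above it, there is an $L$ that satisfies a bound like (1), with the distance from $v^*$ to the affine functions as the approximation error.

A second result shows that the contraction argument behind (1) requires a *covering number* of parameters, whether or not $L$ is linear. The gap between packing and covering thus measures how far that approach can be improved. On the Euclidean ball, ignoring factors $e^{o(d)}$ in the exponential entries, the least sizes are as follows.

| | $\rho<1/\sqrt2$ | $\rho>1/\sqrt2$ |
|---|---|---|
| contractive $L$ | $(1-\rho^2)^{-d/2}$ | $(1-\rho^2)^{-d/2}$ |
| general $L$ | $O(d^3)$ | between $[4\rho^2(1-\rho^2)]^{-d/2}$ and $[2(1-\rho^2)]^{-d/2}$ |

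Earlier work is of three kinds. The first gives sufficient conditions. Gordon (1995) proposed nonexpansive approximators and showed that expansive ones can diverge. Tsitsiklis and Van Roy (1996) and Zanette et al. (2019) control linear schemes by limiting extrapolation from a set of representative states. Our covering upper bound is a version of their idea. Munos and Szepesvári (2008) allow general function classes, but need them to be nearly closed under $T$.

The second gives lower bounds on information. Weisz, Amortila and Szepesvári (2021) and Zanette (2021) show that exponentially many queries can be needed when optimal action values are linear in known features. Zanette's bound, for nonadaptive queries, counts spherical caps and is the closest precedent for our covering bound. In the present paper $L$ sees the whole function $Tv$ without noise, so those results do not apply. The constraint here is on what can be stored between iterations.

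The third supplies tools. Our packing upper bound uses the disambiguation lemma of Alon, Hanneke, Holzman and Moran (2021). Averaging a Lipschitz map to obtain a linear one goes back to Lindenstrauss (1964). Exponential rank bounds for linear operators that fix a subspace appear in Figiel, Johnson and Schechtman (1988). The constants $2$ and $\sqrt2$ behind our thresholds are familiar from the expansion constants of Grünbaum (1959). We know of no earlier matching bounds on the size of an arbitrary approximation step.

Section 2 sets out the problem and Section 3 describes the admissible operators. Section 4 introduces the packing and covering numbers. The results are in Section 5 and their proofs are in Section 6.

## 2. Formulation of the Problem

Throughout, $S\subset\mathbb R^d$ is compact and convex, has nonempty interior, and satisfies $S=-S$. Distances in $S$ are measured in the norm whose unit ball is $S$. Let $b\mathcal B(S)$ be the bounded Borel functions on $S$, and put

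$$\|w\|=\sup|w|,\qquad \operatorname{sp}(w)=\sup w-\inf w.$$

Let $E\subset b\mathcal B(S)$ be the $d$-dimensional space of linear functions. The letter $C$ denotes absolute constants. We use the standard fact that any subset of the unit ball of a $d$-dimensional normed space has an $\eta$-net of at most $(1+2/\eta)^d$ points.

A *program* consists of feasible action sets $\Gamma(x)$, a bounded reward $r$, a transition kernel $P$ and a discount factor $\rho\in(0,1)$. It is assumed to satisfy the usual continuity and compactness conditions (Stachurski, 2006, Assumption 2.1). Its Bellman operator is

$$Tv(x)=\sup_{u\in\Gamma(x)}\Big\{r(x,u)+\rho\int v(y)P(x,u;dy)\Big\}.$$

For a policy $\pi$, let $T_\pi$ be the operator obtained by setting $u=\pi(x)$. The fixed points of $T$ and $T_\pi$ are $v^*$ and $v_\pi$. The policy is *greedy* for $v$ if $T_\pi v=Tv$. So that the algorithm is defined, we assume that $T$ maps $b\mathcal B(S)$ into itself and that greedy policies exist. Both properties are automatic for a fixed finite action set.

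The operators $T$ and $T_\pi$ are monotone, and adding $c$ to the argument adds $\rho c$ to the image. They therefore contract both $\|\cdot\|$ and $\operatorname{sp}$ by the factor $\rho$. If $\pi$ is greedy for $v$, then

$$v^*-T_\pi v^*=(Tv^*-Tv)+(T_\pi v-T_\pi v^*)\le\rho\operatorname{sp}(v-v^*).$$

Iterating $T_\pi$ gives the familiar estimate

$$\|v^*-v_\pi\|\le\frac{\rho}{1-\rho}\operatorname{sp}(v-v^*). \tag{2}$$

## 3. The Approximation Operator

A *fitting rule* is any map $L\colon b\mathcal B(S)\to b\mathcal B(S)$ such that

$$L(w+c)=Lw+c\quad\text{for all constants } c. \tag{3}$$

The rule may depend on $S$ and $\rho$, but not on the rest of the program. It need not be continuous or computable. Condition (3) prevents it from using the level of an iterate, which is irrelevant to decisions, as a memory.

We write $\dim L$ for the pseudo-dimension of the range of $L$. This is the largest $k$ for which there are pairs $(x_i,t_i)\in S\times\mathbb R$, $1\le i\le k$, such that every subset of $\{1,\dots,k\}$ has the form $\{i:Lw(x_i)>t_i\}$ for some $w$. By Sauer's lemma, a class of pseudo-dimension $k$ cuts out at most $(n+1)^k$ subsets of any $n$ pairs, and at most $(en/k)^k$ if $n\ge k\ge1$. See Anthony and Bartlett (1999).

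**Example 3.1. (Linear schemes)** Nearest neighbors, kernel averagers, piecewise affine interpolation and least squares with an intercept are fitting rules. With $k$ basis functions, they have $\dim L\le k$.

**Example 3.2. (Neural networks)** Fit a ReLU network with $W$ weights and depth $D$ to $w-w(0)$ by any deterministic procedure, and add $w(0)$ to the output bias. This is a fitting rule with $\dim L=O(WD\log W)$ (Bartlett et al., 2019).

Call a fitting rule *reliable* at $\rho$ if, in every program with discount factor $\rho$ and affine value function, policies $\pi_n$ that are greedy for $(LT)^n0$ satisfy $\|v^*-v_{\pi_n}\|\to0$. Let $k(\rho)$ be the least dimension of a reliable rule.

Call a fitting rule *contractive* at $\rho$ if it fixes every affine function and has Lipschitz constant less than $1/\rho$. Let $k_c(\rho)$ be the least dimension of such a rule. A contractive rule is reliable, because $LT$ is then a contraction that fixes $v^*$ whenever $v^*$ is affine.

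## 4. A Digression on Packing and Covering

For $\tau\in(0,1)$, the *packing number* $N(\tau)$ is the largest number of unit vectors $g_1,\dots,g_N\in E$ such that

$$\|g_i+g_j\|\le2\tau\quad\text{and}\quad\|g_i-g_j\|\le2\tau\qquad(i\ne j). \tag{4}$$

An equivalent condition is $|g_i|+|g_j|\le2\tau$ on $S$. In particular, the sets $\{|g_i|>\tau\}$ are disjoint.

The *covering number* $M(\tau)$ is the least number of points $x_1,\dots,x_M\in S$ such that $\max_i|g(x_i)|\ge\tau\|g\|$ for all $g\in E$. An equivalent condition is that the convex hull of the points $\pm x_i$ contains $\tau S$.

Both numbers are finite, and $N(\tau)\le M(\tau')$ when $\tau<\tau'$. By the triangle inequality, $N(\tau)=1$ when $\tau<1/2$.

**Example 4.1. (The Euclidean ball)** Here (4) reads $|\langle g_i,g_j\rangle|\le2\tau^2-1$. Thus $N(\tau)=1$ for $\tau<1/\sqrt2$. For larger $\tau$, it is the maximal number of lines through the origin with pairwise angles at least $2\arccos\tau$.

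For fixed $s\in(0,1)$, a cap $\{\langle x,g\rangle>s\}$ occupies a fraction $(1-s^2)^{d/2}e^{o(d)}$ of the unit sphere, and random coverings attain the volume bound (Wyner, 1967). Hence

$$M(\tau)=(1-\tau^2)^{-d/2}e^{o(d)}. \tag{5}$$

For fixed $\tau>1/\sqrt2$,

$$[4\tau^2(1-\tau^2)]^{-d/2}e^{-o(d)}\le N(\tau)\le[2(1-\tau^2)]^{-d/2}e^{o(d)}. \tag{6}$$

The lower bound follows by choosing lines greedily, with $s=2\tau^2-1$. The upper bound is due to Rankin (1955): at most $(\sqrt2\sin(\phi/2))^{-d}e^{o(d)}$ unit vectors have pairwise angles at least $\phi$, for fixed $\phi<\pi/2$.

**Example 4.2. (The cube)** If $S=[-1,1]^d$, then $E=\ell_1^d$. Two sign vectors divided by $d$ satisfy (4) when their relative Hamming distance lies in $[1-\tau,\tau]$. Let $H$ be the binary entropy function. For $\tau>1/2$, each sign vector excludes at most $2\cdot2^{H(\tau)d}$ sign vectors, so

$$N(\tau)\ge2^{(1-H(\tau))d-1}. \tag{7}$$

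## 5. Results

The first theorem says that a rule with too few parameters can converge to the wrong answer.

**Theorem 5.1.** *Let $0<\gamma<\rho<1$, and let $L$ be a fitting rule with*

$$\dim L<\frac{N(\rho-\gamma)}{4\log_2(6/\gamma)}.$$

*Then there is a program with discount factor $\rho$, three actions, $|r|\le3$, and a linear value function of norm one, with the following property. The iterates $(LT)^n0$ converge, and every policy $\pi$ that is greedy for any one of them satisfies*

$$v^*(x)-v_\pi(x)\ge\frac{\gamma}{1-\rho}\quad\text{for all }x\in S.$$

For instance, take the 50-dimensional cube with $\rho=0.95$ and $\gamma=0.05$. By (7), every rule of dimension below one million loses at least $\|v^*\|=1$ in some program whose value function is linear.

The second theorem says that packing is the only obstruction.

**Theorem 5.2.** *Let $0<\rho<1$ and $0<\gamma<1-\rho$. There is a fitting rule $L$ with*

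$$\dim L\le Cd^3\gamma^{-6}N(\rho+\gamma)$$

*that has the following properties. Take any program with discount factor $\rho$, and let $\varepsilon$ be the distance from $v^*$ to the affine functions. Let $v_n=(LT)^nv_0$ for any $v_0\in b\mathcal B(S)$, and let $\pi_n$ be greedy for $v_n$.*

*(a) If $\|v_n-v_{n-1}\|\le\delta$, then*

$$\|v^*-v_{\pi_n}\|\le\frac{4}{\gamma(1-\rho)}(\rho\delta+2\varepsilon).$$

*(b) Both $\limsup_n\|v_n-v^*\|$ and $\limsup_n\|v^*-v_{\pi_n}\|$ are at most $8\varepsilon/(\gamma(1-\rho))$. If $\varepsilon=0$, both errors vanish geometrically.*

Together, the two theorems give our main result: for $0<\gamma<\min(\rho,1-\rho)$,

$$\frac{N(\rho-\gamma)}{4\log_2(6/\gamma)}\le k(\rho)\le Cd^3\gamma^{-6}N(\rho+\gamma). \tag{8}$$

**Remark 5.1.** With $\gamma=(1-\rho)/2$, the bound in (a) has the same order $(1-\rho)^{-2}$ as (1). When $\varepsilon>0$ we do not claim that the iterates converge, but (b) still controls the policies.

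**Remark 5.2.** Theorem 5.2 is an existence result about the size of the fitted functions. It gives no bound on the time needed to compute them. Theorem 5.1 concerns iterations of the form $v\mapsto LTv$, and does not restrict algorithms that keep past iterates or use the model in other ways.

The third theorem determines the cost of the contraction argument.

**Theorem 5.3.** *(a) Let $0<\gamma<\rho<1$, and let $L\colon b\mathcal B(S)\to b\mathcal B(S)$ be $\Lambda$-Lipschitz, where $\Lambda\ge1$. Suppose that $\|Lq-q\|\le\varepsilon$ for all $q$ in the unit ball of $E$, and that $\rho\Lambda\le1-d\varepsilon$. Then*

$$\dim L\ge\frac{\gamma\,M(\rho-\gamma)}{5d\ln(5/\gamma)}.$$

*(b) If $0<\gamma<1-\rho$, then some linear rule is contractive at $\rho$ and has dimension at most $2M(\rho+\gamma)$.*

Part (a) applies to every contractive rule. It also applies to every nonexpansive operator, linear or not, whose error on the unit ball of $E$ is at most $(1-\rho)/d$.

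**Corollary 5.1.** *Fix $\rho\in(0,1)$ and let $d\to\infty$.*

*(a) On the Euclidean ball, $k_c(\rho)=(1-\rho^2)^{-d/2}e^{o(d)}$. If $\rho<1/\sqrt2$, then $k(\rho)=O(d^3)$. If $\rho>1/\sqrt2$, then $k(\rho)$ grows exponentially and*

$$2^{d/2}e^{-o(d)}\le\frac{k_c(\rho)}{k(\rho)}\le(2\rho)^de^{o(d)}.$$

*(b) If $\rho<1/2$, then $k(\rho)=O(d^3)$ uniformly in $S$. If $\rho>1/2$, then $k(\rho)\ge2^{(1-H(\rho))d-o(d)}$ on the cube.*

**Remark 5.3.** The gap left in part (a) of the corollary comes from (6). By (8), $k$ and $N$ have the same upper exponential growth rate at every $\rho$ where the rate of $N$ is continuous, and likewise for lower rates. Finding the exact exponent of $k$ on the ball therefore amounts to the classical problem of packing lines, which we do not solve.

## 6. Proofs

We begin with Theorem 5.1. Put $\tau=\rho-\gamma$ and $N=N(\tau)$. Choose unit vectors $g_1,\dots,g_N$ satisfying (4), and points $x_i\in S$ with $g_i(x_i)=1$. For $\sigma\in\{-1,1\}^N$ define

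$$w_\sigma=\sum_{i=1}^N\sigma_i\,\psi(g_i),\qquad\psi(t)=\operatorname{sign}(t)\max(|t|-\tau,0).$$

This function is continuous, and at most one summand is nonzero at any point. Hence $\|w_\sigma\|\le1-\tau$. Moreover,

$$\|w_\sigma-\sigma_ig_i\|\le\tau\quad\text{for every }i. \tag{9}$$

Indeed, if $|g_j(x)|>\tau$ for some $j\ne i$, then the difference at $x$ is at most $|g_j(x)|-\tau+|g_i(x)|\le\tau$ in absolute value. Otherwise its absolute value is $\min(|g_i(x)|,\tau)$.

Thus a single function is close to $N$ different candidate value functions. The next lemma shows that $L$ must respect all of them at once.

**Lemma 6.1.** *Fix $\sigma$ and $i$, and put $q=\sigma_ig_i$, $z=\sigma_ix_i$ and $h_0=Lw_\sigma-q$. If*

$$(1-\gamma/2)\big(\sup h_0-h_0(z)\big)+(\gamma/2)\operatorname{sp}(h_0)>2-\gamma, \tag{10}$$

*then there is a program with the properties stated in Theorem 5.1.*

*Proof.* Write $w=w_\sigma$, and write $\mu(h)$ for $\int h\,d\mu$. By (10) there are $y_+,y_-\in S$ such that

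$$h_0(y_+)-\mu(h_0)>2-\gamma,$$

where $\mu$ puts mass $1-\gamma/2$ on $z$ and mass $\gamma/2$ on $y_-$. Set $y_1=-z$ and $y_2=y_+$. The following actions are feasible at every state $x$.

- Action 0 pays $q(x)-\rho\mu(q)$, and the next state is drawn from $\mu$.
- Action $j\in\{1,2\}$ pays $w(x)-\rho-\rho q(y_j)$, and the next state is $y_j$.

The rewards are continuous and bounded by 3. With continuation value $v=q+h$, action 0 and action $j$ are worth, respectively,

$$q(x)+\rho\mu(h)\qquad\text{and}\qquad w(x)-\rho+\rho h(y_j). \tag{11}$$

First take $h=0$. Action 0 is worth $q(x)$, and by (9) the others are worth at most $q(x)-\gamma$. Hence $v^*=q$. A policy that never uses action 0 has $T_\pi q\le q-\gamma$, and so $v_\pi\le q-\gamma/(1-\rho)$.

Next suppose that

$$\max_{j=1,2}h(y_j)-\mu(h)\ge2-\gamma. \tag{12}$$

By (9) and (11), the better of actions 1 and 2 beats action 0 at every state by at least

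$$-\tau-\rho+\rho(2-\gamma)=\gamma(1-\rho)>0.$$

So no policy that is greedy for $v$ uses action 0. Also $Tv$ equals $w$ plus a constant, and by (3), $LTv$ equals $Lw$ plus a constant.

Condition (12) holds for $v=0$, since then $h(y_1)-\mu(h)=1+\mu(q)\ge2-\gamma$. It holds for $v=Lw+c$ by the choice of $y_+$ and $y_-$. By induction it holds for every iterate. Finally, $(LT)^n0=Lw+c_n$ for $n\ge1$, where $c_{n+1}=b+\rho c_n$ for a fixed number $b$. The iterates therefore converge. □

*Proof of Theorem 5.1.* Let $k=\dim L$. Then $k\ge1$ by (3), and $k<N$ by hypothesis. In view of Lemma 6.1, suppose for a contradiction that (10) fails for every $\sigma$ and $i$.

Since $\operatorname{sp}(h_0)\ge\sup h_0-h_0(z)\ge0$, the failure of (10) implies

$$h_0(-z)-h_0(z)\le2-\gamma,\qquad\operatorname{sp}(h_0)\le4/\gamma-2.$$

Put $f_\sigma=Lw_\sigma-\inf Lw_\sigma$, which lies in the range of $L$ by (3). The two inequalities give

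$$\sigma_i\big(f_\sigma(x_i)-f_\sigma(-x_i)\big)\ge\gamma,\qquad0\le f_\sigma\le4/\gamma.$$

If $\sigma_i\ne\sigma_i'$, it follows that $f_\sigma$ and $f_{\sigma'}$ differ by at least $\gamma$ at $x_i$ or at $-x_i$.

Consider the pairs $(\pm x_i,t)$ with $t\in\gamma\mathbb Z\cap[0,4/\gamma]$. There are at most $10N/\gamma^2$ of them, and the functions $f_\sigma$ cut out $2^N$ distinct subsets. With $u=N/k$, Sauer's lemma gives $2^u\le10eu/\gamma^2$. Because $u\le1.1\cdot2^{u/2}$ for all $u>0$, we obtain $2^{u/2}\le30/\gamma^2$. Thus $u\le4\log_2(6/\gamma)$, contrary to hypothesis. □

We turn to Theorem 5.2. A *partial labeling* of a set $Z$ is a function from a subset of $Z$ to $\{-1,1\}$. A family of partial labelings *shatters* $U\subset Z$ if every function $U\to\{-1,1\}$ is the restriction of one of its members. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran (2021).

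**Lemma 6.2.** *Let $\mathcal H$ be a family of partial labelings of an $n$-point set that shatters no set of more than $m$ points. There is a family $\bar{\mathcal H}$ of total labelings, with $\log_2|\bar{\mathcal H}|\le m\log_2^2(n+1)$, that contains an extension of each member of $\mathcal H$.*

*Proof.* Let $s(\mathcal K)$ count the sets shattered by a family $\mathcal K$. Let $\mathcal K_z^\pm$ be the members that label the point $z$ by $\pm1$. A set shattered by either subfamily omits $z$. If it is shattered by both, then its union with $\{z\}$ is shattered by $\mathcal K$. Hence $s(\mathcal K)\ge s(\mathcal K_z^+)+s(\mathcal K_z^-)$.

Given $h\in\mathcal H$, start with $\mathcal K=\mathcal H$ and visit the points in a fixed order. At $z$, guess the sign whose subfamily has the larger value of $s$, breaking ties by $+1$. If $h(z)$ is defined and differs from the guess, correct the guess and replace $\mathcal K$ by $\mathcal K_z^{h(z)}$.

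Each correction at least halves $s(\mathcal K)$. This count starts at no more than $(n+1)^m$, and it stays positive because $h\in\mathcal K$. So there are at most $m\log_2(n+1)$ corrections. The resulting total labeling extends $h$ and is determined by the positions of the corrections. Counting the possible sets of positions gives the bound. □

For the rest of the proof of Theorem 5.2, set

$$\tau=\rho+\gamma/2,\qquad\tau_1=\rho+3\gamma/4,\qquad\eta=\gamma/16,\qquad R=6/\gamma.$$

Let $\mathcal W$ be the set of odd functions $w\in b\mathcal B(S)$ with $\|w\|=\operatorname{dist}(w,E)=1$. For $w\in\mathcal W$ and $q\in E$,

$$\max(1,\|q\|-1)\le\|w-q\|\le\|q\|+1. \tag{13}$$

Let $X$ be an $(\eta/R)$-net of $S$ with $|X|\le(3R/\eta)^d$, and let $\Theta=\eta\mathbb Z\cap[-2,2]$.

Each $w\in\mathcal W$ defines a partial labeling $h_w$ of $X\times\Theta$. We set $h_w(x,t)=s\in\{-1,1\}$ if there is a $q\in E$ with

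$$\|q\|\le R\quad\text{and}\quad s\,(q(x)-t)\ge\|w-q\|/\tau_1. \tag{14}$$

Condition (14) implies $s(w(x)-t)>0$, so at most one sign qualifies. The central step is to extract a packing from any set shattered by these labelings.

**Lemma 6.3.** *If $\{h_w:w\in\mathcal W\}$ shatters $m$ points, then*

$$m\le Cd\gamma^{-5}\ln(2/\gamma)\,N(\rho+\gamma).$$

*Proof.* Let $(x_i,t_i)$, $1\le i\le m$, be shattered. For each $\sigma\in\{-1,1\}^m$ choose $w^\sigma$ realizing $\sigma$, together with witnesses $q_i=q_i^\sigma$ in (14). Put $r_i=\|w^\sigma-q_i\|$. Then $1\le r_i\le R+1$, and

$$\sigma_i(q_i(x_i)-t_i)\ge r_i/\tau_1,\qquad\|q_i-q_j\|\le r_i+r_j. \tag{15}$$

The witnesses depend on all of $\sigma$, and we remove this dependence by averaging. Let $\sigma$ be uniformly distributed, and define $g_i=\mathbf E[\sigma_iq_i]\in E$. Since $\mathbf E[\sigma_it_i]=0$, the first inequality in (15) gives $g_i(x_i)\ge\mathbf E r_i/\tau_1$. Therefore

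$$\mathbf Er_i\le\tau_1\|g_i\|,\qquad1\le\|g_i\|\le R. \tag{16}$$

For $i\ne j$ and $s=\pm1$ we have

$$\mathbf E[(\sigma_i-s\sigma_j)(q_i-q_j)]=g_i+sg_j-\mathbf E[\sigma_iq_j]-s\,\mathbf E[\sigma_jq_i].$$

Because $|\sigma_i-s\sigma_j|=1-s\sigma_i\sigma_j$, the left side has norm at most $\mathbf E[(1-s\sigma_i\sigma_j)(r_i+r_j)]$. Combining this with (16),

$$\|g_i\pm g_j\|\le\tau_1(\|g_i\|+\|g_j\|)+b_{ij}+b_{ji}, \tag{17}$$

where $b_{ij}=\|\mathbf E[\sigma_jq_i]\|+|\mathbf E[\sigma_i\sigma_jr_i]|$.

Few of the terms $b_{ij}$ can be large. By John's theorem, $E$ carries a Euclidean norm with $\|q\|\le\|q\|_2\le\sqrt d\,\|q\|$. For fixed $i$, the families $(\sigma_j)_{j\ne i}$ and $(\sigma_i\sigma_j)_{j\ne i}$ are each orthonormal. Bessel's inequality gives

$$\sum_{j\ne i}b_{ij}^2\le2\,\mathbf E\|q_i\|_2^2+2\,\mathbf Er_i^2\le10dR^2.$$

So for each $i$, at most $D=10dR^2/\eta^2$ indices $j$ have $b_{ij}>\eta$.

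By (16), the indices can be divided into $J\le1+\ln R/\ln(1+\eta)$ groups, within each of which the norms $\|g_i\|$ differ by a factor of at most $1+\eta$. On the largest group, join $i$ and $j$ if $b_{ij}>\eta$ or $b_{ji}>\eta$. This graph has average degree at most $2D$. By Turán's theorem it has an independent set $I$ with

$$|I|\ge\frac{m}{J(2D+1)}.$$

Take distinct $i,j\in I$, ordered so that $\alpha=\|g_i\|\le\beta=\|g_j\|$. From (17) and $\beta\ge1$,

$$\Big\|\frac{g_i}{\alpha}\pm\frac{g_j}{\beta}\Big\|\le\frac{\|g_i\pm g_j\|}{\beta}+1-\frac\alpha\beta\le2\tau_1+3\eta\le2(\rho+\gamma).$$

Thus $|I|\le N(\rho+\gamma)$. Since $J\le C\gamma^{-1}\ln(2/\gamma)$ and $D\le Cd\gamma^{-4}$, the lemma follows. □

**Lemma 6.4.** *There is a finite set $G\subset b\mathcal B(S)$ of odd functions, with $\log_2|G|\le Cd^3\gamma^{-6}N(\rho+\gamma)$, such that for each $w\in\mathcal W$ some $f\in G$ satisfies*

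$$\|f-q\|\le\|w-q\|/\tau\quad\text{for all }q\in E. \tag{18}$$

*Proof.* We have $\log_2(|X\times\Theta|+1)\le Cd\ln(2/\gamma)$ and $\ln^3(2/\gamma)\le C/\gamma$. Lemmas 6.2 and 6.3 therefore give a family $\bar{\mathcal H}$ of the stated size that extends all the labelings $h_w$.

Given $\bar h\in\bar{\mathcal H}$ and $x\in X$, let $f(x)$ be the largest $t\in\Theta$ with $\bar h(x,t)=1$, or $\min\Theta$ if there is none. Extend $f$ to $S$ using a nearest point of $X$, with ties broken in a fixed order. Then $\|f\|\le2$. We show that (18) holds whenever $\bar h$ extends $h_w$.

First let $\|q\|\le R$. For $x\in X$ put

$$\ell=q(x)-\|w-q\|/\tau_1,\qquad u=q(x)+\|w-q\|/\tau_1.$$

Then $\ell<w(x)<u$, so $\ell<1$ and $u>-1$. Every $t\in\Theta$ with $t\le\ell$ is labeled $1$, and every $t\in\Theta$ with $t\ge u$ is labeled $-1$. Hence $\ell-\eta\le f(x)\le u$. Moving from a point of $S$ to its nearest point in $X$ changes $q$ by at most $\eta$. Therefore

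$$\|f-q\|\le\|w-q\|/\tau_1+2\eta\le\|w-q\|/\tau.$$

The last step uses $\|w-q\|\ge1$ and $1/\tau-1/\tau_1\ge\gamma/4$.

Now let $\|q\|>R$. Since $1-\tau>\gamma/2$, we have $(1-\tau)\|q\|>3$. By (13),

$$\tau\|f-q\|\le\tau\|q\|+2\le\|q\|-1\le\|w-q\|.$$

Finally, replace each $f$ by its odd part. This does not increase $\|f-q\|$ for any $q\in E$. □

*Proof of Theorem 5.2.* Given $w\in b\mathcal B(S)$, let $w_o(x)=(w(x)-w(-x))/2$. Choose a best approximation $p\in E$ to $w_o$, and put $\lambda=\|w_o-p\|$. If $\lambda>0$, then $(w_o-p)/\lambda\in\mathcal W$, and we choose $f\in G$ for it by Lemma 6.4. If $\lambda=0$, choose any $f\in G$. Let all choices depend on $w_o$ alone, and define

$$Lw=w(0)+p+\lambda f.$$

This is a fitting rule, and $Lw(0)=w(0)$.

Its range lies in a union of $|G|$ linear spaces of dimension at most $d+2$. If it shatters $k$ pairs, then $2^k\le|G|(k+1)^{d+2}$. Hence $k\le2\log_2|G|+Cd\ln(2d)$, which gives the bound on $\dim L$.

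For $q\in E$, inequality (18) gives

$$\operatorname{sp}(Lw-q)=2\|p+\lambda f-q\|\le\frac2\tau\|w_o-q\|\le\frac1\tau\operatorname{sp}(w-q). \tag{19}$$

Since $\operatorname{sp}$ ignores constants, the inequality between the outer terms holds for affine $q$ as well.

Let $a$ be affine with $\|v^*-a\|=\varepsilon$, and put $s_n=\operatorname{sp}(v_n-a)$. We have $\operatorname{sp}(Ta-a)\le2(1+\rho)\varepsilon$, so (19) yields

$$\tau s_n\le\operatorname{sp}(Tv_{n-1}-a)\le\rho s_{n-1}+2(1+\rho)\varepsilon. \tag{20}$$

If $\|v_n-v_{n-1}\|\le\delta$, then $s_{n-1}\le s_n+2\delta$. Substituting this in (20) and using $\tau-\rho=\gamma/2$,

$$\operatorname{sp}(v_n-v^*)\le s_n+2\varepsilon\le\frac{2(\rho\delta+(1+\tau)\varepsilon)}{\tau-\rho}\le\frac4\gamma(\rho\delta+2\varepsilon).$$

Part (a) now follows from (2).

Iterating (20) instead gives $\limsup_n\operatorname{sp}(v_n-v^*)\le8\varepsilon/\gamma$, with geometric decay if $\varepsilon=0$. By (2), this proves the claims in (b) about policies. Since $v_n(0)=Tv_{n-1}(0)$, we also have

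$$\|v_n-v^*\|\le\rho\|v_{n-1}-v^*\|+\operatorname{sp}(v_n-v^*),$$

which proves the claims about $v_n$. □

It remains to treat Lipschitz operators.

*Proof of Theorem 5.3.* (a) Assume that $k=\dim L$ is finite. Choose $\eta>0$ with $\eta(1+2d\Lambda)\le\Lambda\gamma/4$. Let $X$ be a finite $\eta$-net of $S$, and let $J\colon\mathbb R^X\to b\mathcal B(S)$ be extension by nearest points. The map $\Phi(u)=(LJu)|_X$ is $\Lambda$-Lipschitz in the sup norm. By Rademacher's theorem it is differentiable almost everywhere.

Let $D=(D_{xy})$ be its Jacobian at a point $u$ of differentiability. Each row has $\ell_1$ norm at most $\Lambda$. Also, $D$ has rank at most $k$. Otherwise $k+1$ rows would be independent, and small perturbations of $u$ would move those coordinates of $\Phi$ strictly up or down in every possible pattern. The range of $L$ would then shatter $k+1$ pairs.

By Auerbach's lemma, the row space has a basis of unit vectors in $\ell_1$ whose coordinate functionals have norm one. Each row is therefore a combination of at most $k$ fixed unit vectors, with coefficients at most $\Lambda$ in absolute value. Consequently,

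$$\sum_{y\in X}\max_{x\in X}|D_{xy}|\le k\Lambda. \tag{21}$$

Now let $Q$ be uniform on the unit ball $B$ of $E$, and let $U$ be independent and uniform on $[-\eta,\eta]^X$. The point $Q|_X+U$ has a density, so the Jacobian $D$ at this point exists almost surely. Define a measure on $X$ by

$$\nu(y)=\Lambda^{-1}\,\mathbf E\max_x|D_{xy}|.$$

By (21), its total mass is at most $k$.

Put $\varepsilon'=\varepsilon+2\Lambda\eta$. We claim that, for every unit vector $g\in E$ and every $x\in X$,

$$\Big|\mathbf E\sum_yD_{xy}g(y)-g(x)\Big|\le d\varepsilon'. \tag{22}$$

Condition on $U$. For $q\in B$ we have $\|J(q|_X+U)-q\|\le2\eta$. The Lipschitz function $\Psi(q)=\Phi(q|_X+U)(x)-q(x)$ is therefore bounded by $\varepsilon'$ on $B$.

Choose linear coordinates on $E$ with $g$ as the first basis vector. Along each chord of $B$ parallel to $g$, the integral of $\partial_g\Psi$ is at most $2\varepsilon'$ in absolute value. Let $B'$ be the projection of $B$ along $g$. Chord length is a nonnegative concave function on $B'$ that equals 2 at the origin. Comparison with a cone gives $\operatorname{vol}_d(B)\ge(2/d)\operatorname{vol}_{d-1}(B')$. The mean of $\partial_g\Psi$ over $B$ is thus at most $d\varepsilon'$ in absolute value. Averaging over $U$ proves (22).

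Given a unit vector $g$, choose $x\in X$ with $g(x)\ge1-\eta$, and put $\theta=\rho-\gamma/2$. Splitting the sum in (22) according to whether $|g(y)|>\theta$, we obtain

$$\Lambda(\rho-\gamma/4)\le1-\eta-d\varepsilon'\le\Lambda\theta+\Lambda\,\nu\{|g|>\theta\}.$$

Hence $\nu\{|g|>\theta\}\ge\gamma/4$ for every unit vector $g$. In particular, $k\ge1$.

Take a $(\gamma/2)$-net of the unit sphere of $E$ with at most $(5/\gamma)^d$ elements. Draw $m$ points independently from $\nu/\nu(X)$. The probability that some $g$ in the net has $|g|\le\theta$ at all of them is at most $(5/\gamma)^de^{-m\gamma/(4k)}$. This is less than one for some integer $m\le5kd\ln(5/\gamma)/\gamma$. For a successful draw, every unit vector has absolute value at least $\theta-\gamma/2=\rho-\gamma$ at one of the points. Thus $M(\rho-\gamma)\le m$.

(b) Put $\tau=\rho+\gamma$. Choose a polytope $K$ with at most $2M(\tau)$ vertices such that $\tau S\subset K\subset S$. Triangulate $K$ using its vertices, let $I$ be the associated piecewise affine interpolation, and set

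$$Lw(x)=\frac{1+\tau}{2\tau}\,Iw(\tau x)-\frac{1-\tau}{2\tau}\,Iw(-\tau x).$$

This linear operator fixes constants and linear functions. Its norm is at most $1/\tau<1/\rho$, and its rank is at most $2M(\tau)$. □

*Proof of Corollary 5.1.* For the polynomial bounds, fix $\gamma$ so small that $N(\rho+\gamma)=1$, and apply (8). For the other statements, insert (5), (6) and (7) into (8) and Theorem 5.3. Take logarithms, divide by $d$, and let first $d\to\infty$ and then $\gamma\to0$. The growth of $k(\rho)$ on the ball is exponential for $\rho>1/\sqrt2$ because $4\rho^2(1-\rho^2)<1$. □
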